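# Online service caching for multi-access edge computing: A short proof of the regret and violation bounds of CCB

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-access edge computing; Service caching; Constrained multi-armed bandit; Regret analysis

## Abstract

An edge server must learn which services to cache while keeping latency low and serving enough traffic. Chu et al. proposed the Constrained Confidence Bound (CCB) algorithm for this task, and their main theorem bounds its regret and constraint violation by $O(\sqrt{T\ln T})$. This paper gives a short, self-contained proof of that theorem for the same algorithm. The proof uses one probabilistic fact, which we prove in full: the square root of a sum of $[0,1]$-valued variables stays close to the square root of the sum of their conditional means. For $K$ services, capacity $L$ and failure probability $\delta$, we obtain regret $O(K\sqrt{T\ln(2KT/\delta)})$ and violation $O(L\sqrt{T\ln(2KT/\delta)})$. Both bounds improve on the published ones under the condition $L<K-L$ used in the original proof. We also determine exactly how far that condition can be relaxed.

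## 1. Introduction

Multi-access edge computing (MEC) shortens response times by running services near their users. An edge server has room for only a few services, so requests for the others must travel to the cloud. The operator usually knows neither the demands nor the delays in advance, and observes only the delay of the route that a request actually takes. Choosing what to cache is therefore a learning problem.

Chu et al. [1] model this problem as a constrained multi-armed bandit and solve it with CCB. Their main result [1, Theorem 3.1] states that, with probability at least $1-\delta$,

$$
\mathrm{Reg}(T)=O\Big((K-L)\sqrt{KT\ln\tfrac{2KT}{\delta}}\Big),\qquad
\mathrm{Vio}(T)=O\Big(K\sqrt{KT\ln\tfrac{2KT}{\delta}}\Big). \tag{1}
$$

Their proof, which uses $L<K-L$, is adapted from the analysis of Con-UCB [2]. It quotes two concentration inequalities, adjusts one of them to the estimator of CCB, and combines them through a series of summation estimates.

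In this paper, we derive (1) without quoting any concentration result. More specifically, we compare a sum $S$ with the sum $A$ of its conditional means through the single inequality

$$|\sqrt S-\sqrt A|\le\sqrt\gamma ,$$

where $\gamma$ is the confidence parameter of CCB. Multiplying by $\sqrt S+\sqrt A$ gives the confidence radius of the algorithm. The same product also bounds the feedback noise and the rounding noise. The inequality rests on classical ideas of Freedman [3] and Okamoto [4]. Our contribution is to reduce the whole analysis to it.

Section 2 sets up the model. Section 3 recalls CCB and states the theorem. Section 4 treats caches that hold almost every service. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2. System model and problem formulation

### 2.1. System model

We use the model of [1]. There are $K$ services, an MEC server with room for $L$ of them, where $1\le L<K$, and time slots $t=1,\dots,T$. In slot $t$, service $i$ has an arrival rate $\beta_i^t$, an MEC delay $m_i^t$ and a cloud delay $c_i^t$, all in $[0,1]$. The feedback vectors $(m^t,c^t,\beta^t)$ are i.i.d. over time, with unknown mean $(m,c,\beta)$. Entries within one slot may depend on each other arbitrarily.

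Let $y^t\in\{0,1\}^K$, with $\sum_i y_i^t\le L$, indicate the services cached in slot $t$. The server incurs and observes $m_i^t$ if $y_i^t=1$, and $c_i^t$ otherwise. It always observes $\beta_i^t$.

### 2.2. Problem formulation

The decision set $\mathcal X$ may be either

$$\Big\{x\in\{0,1\}^K:\sum_i x_i\le L\Big\}\quad\text{or}\quad\Big\{x\in[0,1]^K:\sum_i x_i\le L\Big\}.$$

In the first case, a decision $x^t$ is executed as $y^t=x^t$. In the second, $y^t$ is any random valid cache with mean $x^t$. One proof covers both cases.

Let $\mathcal F_{t-1}$ describe the run up to and including the choice of $x^t$, and let $\mathcal G_{t-1}$ also include $y^t$. Let $\mathcal F_T=\mathcal G_T$ describe the whole run. The only probabilistic properties we use are

$$
\mathbb E[y^t\mid\mathcal F_{t-1}]=x^t,\qquad
\mathbb E[(m^t,c^t,\beta^t)\mid\mathcal G_{t-1}]=(m,c,\beta). \tag{2}
$$

The mean latency of a decision $x$ is $f(x)=x\cdot m+(\mathbf 1-x)\cdot c$. Given a feasible threshold $h$, let $x^*$ minimize $f$ over $\{x\in\mathcal X:x\cdot\beta\ge h\}$. As in [1], regret and violation are measured on the realized feedback:

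$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(y^t\cdot m^t+(\mathbf 1-y^t)\cdot c^t\big)-Tf(x^*),\qquad
\mathrm{Vio}(T)=\Big[hT-\sum_{t=1}^T y^t\cdot\beta^t\Big]^+ .
$$

## 3. CCB and its performance analysis

### 3.1. Algorithm

CCB estimates all $3K$ unknown means in the same way, so we describe them together. Each mean $\mu$ has a *counter*, which receives a sample $z^t$ in the slots where an indicator $o^t$ equals 1:

| Mean $\mu$ | Sample $z^t$ | Indicator $o^t$ |
|---|---|---|
| $m_i$ | $m_i^t$ | $y_i^t$ |
| $c_i$ | $c_i^t$ | $1-y_i^t$ |
| $\beta_i$ | $\beta_i^t$ | $1$ |

For each counter, set

$$n^t=1+\sum_{\tau<t}o^\tau,\qquad \bar\mu^t=\frac1{n^t}\sum_{\tau<t}o^\tau z^\tau .$$

CCB inherits from [2, 5] the radius $R(\mu,n)=\sqrt{\gamma\mu/n}+\gamma/n$. Its lower and upper confidence bounds are

$$
\check\mu^t=\max\{0,\ \bar\mu^t-2R(\bar\mu^t,n^t)\},\qquad
\hat\mu^t=\min\{1,\ \bar\mu^t+2R(\bar\mu^t,n^t)\}.
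$$

Write $f_t(x)=x\cdot\check m^t+(\mathbf 1-x)\cdot\check c^t$ for the optimistic latency.

**Procedure 1** (CCB [1]). Set $\gamma=72\ln(2KT/\delta)$. In each slot $t$:

1. Choose $x^t$ minimizing $f_t$ over $\{x\in\mathcal X:x\cdot\hat\beta^t\ge h\}$. Break ties arbitrarily, and take any $x^t\in\mathcal X$ if this set is empty.
2. Cache $y^t$ according to $x^t$, observe the feedback, and update the counters.

### 3.2. Regret and violation bounds

**Theorem 3.1.** *Let $1\le L<K$, $T\ge1$ and $\delta\in(0,1)$. Run CCB with $\gamma=72\ln(2KT/\delta)$, or with any other $\gamma\ge8\ln(2KT/\delta)$. With probability at least $1-\delta$, both of the following hold:*

$$\mathrm{Reg}(T)\le26K\sqrt{\gamma T},\qquad \mathrm{Vio}(T)\le12L\sqrt{\gamma T}.$$

**Proof.** See Appendix A. □

The violation bound in (1) follows for every $L$. The regret bound in (1) follows whenever $K-L\ge\sqrt K$. This includes the range $L<K-L$ of the original proof, because there $K-L\ge(K+1)/2\ge\sqrt K$. In that range, Theorem 3.1 saves a factor of order $\sqrt K$ in regret and $K^{3/2}/L$ in violation.

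**Remark.** The table compares the steps of our proof with those of the original.

| Step | Proof in [1] | Appendix A |
|---|---|---|
| Validity of the radius | Quoted concentration lemma | Lemma A.1, proved here |
| Extra 1 in the sample count | Separate lemma | $\mu\le1\le\gamma$ |
| Realized versus mean feedback | Quoted Azuma–Hoeffding inequality | Lemma A.1 again |
| Sum of the radii | Two series, Cauchy–Schwarz and AM–GM | $\sum_{n\le T}n^{-1/2}\le2\sqrt T$ |

The textbook analysis of UCB through Hoeffding's inequality [6] does not apply directly to CCB. When $\bar\mu^t$ is near zero, the radius is of order $\gamma/n^t$, which is eventually much smaller than Hoeffding's inequality can justify.

## 4. Servers that can cache almost every service

The statement of [1, Theorem 3.1] does not repeat the condition $L<K-L$ used in its proof. The next result shows that some condition on $L$ is needed.

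**Theorem 4.1.** *Let $1\le L<K$, let $\gamma$ be as in Theorem 3.1, and suppose $T\ge100\gamma$. For either choice of $\mathcal X$, there is an instance on which CCB almost surely has*

$$\mathrm{Reg}(T)\ge\frac{L\sqrt{\gamma T}}{100}.$$

**Proof.** See Appendix B. □

If $K-L<\sqrt K$, then $L>K/4$, so the regret bound of Theorem 3.1 is tight up to a constant. On the instance of Theorem 4.1, the ratio of the regret to $(K-L)\sqrt{K\gamma T}$ is then at least $\sqrt K/(400(K-L))$. This is unbounded when, for example, $L=K-1$ and $K$ grows.

Hence the regret bound in (1) holds with a constant independent of $K$ and $L$ exactly when $K-L=\Omega(\sqrt K)$. Theorem 3.1 gives it throughout that range.

## 5. Related work

Our proof follows the standard plan for optimistic algorithms, in which regret is charged to the widths of confidence intervals. See Auer et al. [7] for UCB, and Slivkins [6] for the presentation through a "clean event". The radius $R$ comes from Kleinberg et al. [5]. It was used for bandits with global constraints by Badanidiyuru et al. [8] and by Agrawal and Devanur [9], whose algorithm solves an optimistic program in each round. Sankararaman and Slivkins [10] combine such programs with randomized rounding for semi-bandits.

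The closest works are the analysis of Con-UCB by Chen et al. [2] and its adaptation in [1]. The latter is the only earlier proof of (1) that we know of. Both take the validity of the radius from the literature and use the Azuma–Hoeffding inequality as a second tool.

We claim no novelty for the probabilistic ingredients. The exponential moment in Lemma A.1, and the bound it gives for two fixed levels, are due to Freedman [3]. Sharp bounds for two fixed levels were recently obtained by Storopoli [11]. Stating Chernoff bounds on the square-root scale goes back to Okamoto [4], who treated binomial variables. Lemma A.1 combines these ideas with a union bound over a grid.

## 6. Conclusion and future work

We have derived the main guarantee of CCB from one elementary inequality, with explicit constants and better dependence on $K$ and $L$. We have also identified the capacities for which the published regret bound holds uniformly. Two questions are left open here.

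(1) *Small caches.* Theorems 3.1 and 4.1 match only when $L$ is a constant fraction of $K$.

(2) *Switching costs.* The two switch-aware algorithms of [1] have separate analyses, which may admit a similar simplification.

## Appendix A. Proof of Theorem 3.1

We first prove two lemmas.

**Lemma A.1.** *Let $Y_1,\dots,Y_t\in[0,1]$ be adapted to a filtration $(\mathcal H_s)$. Put $S=\sum_sY_s$ and $A=\sum_s\mathbb E[Y_s\mid\mathcal H_{s-1}]$. If $\gamma\ge4$, then*

$$\Pr\big\{|\sqrt S-\sqrt A|>\sqrt\gamma\big\}\le2\sqrt t\,e^{-\gamma/4}.$$

**Proof.** For $u>0$, convexity gives $u^{Y_s}\le1+(u-1)Y_s$. Hence $\mathbb E[u^{Y_s}\mid\mathcal H_{s-1}]\le\exp\big((u-1)\mathbb E[Y_s\mid\mathcal H_{s-1}]\big)$. By successive conditioning, $W_u=u^Se^{-(u-1)A}$ has mean at most 1.

Let $r=\sqrt\gamma/2\ge1$. If $|\sqrt S-\sqrt A|>2r$, then two consecutive positive multiples of $r$ lie between $\sqrt S$ and $\sqrt A$. Let $a$ be the one nearer $\sqrt S$, let $b$ be the other, and put $u=a/b$. Either $S\ge a^2>b^2\ge A$ and $u>1$, or $S\le a^2<b^2\le A$ and $u<1$. In both cases, using $\ln u\ge1-1/u$,

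$$\ln W_u\ \ge\ a^2\ln u-(u-1)b^2\ \ge\ a(a-b)-b(a-b)\ =\ r^2 .$$

For each fixed pair $(a,b)$, Markov's inequality gives $\Pr\{W_{a/b}\ge e^{r^2}\}\le e^{-\gamma/4}$. Since $a,b\le\sqrt t$, there are at most $2\sqrt t$ possible pairs. □

Apply Lemma A.1 to every prefix of the following $3K+2$ sequences. Their terms lie in $[0,1]$, and their conditional means follow from (2).

| Term in slot $t$ | Conditioned on | Conditional mean |
|---|---|---|
| $o^tz^t$, for each counter | $\mathcal G_{t-1}$ | $o^t\mu$ |
| $f_t(y^t)/K$ | $\mathcal F_{t-1}$ | $f_t(x^t)/K$ |
| $y^t\cdot\beta^t/L$ | $\mathcal F_{t-1}$ | $x^t\cdot\beta/L$ |

Call a run *clean* if $|\sqrt S-\sqrt A|\le\sqrt\gamma$ for all these prefixes. Since $K\ge2$ and $\gamma\ge8\ln(2KT/\delta)>4$, a run fails to be clean with probability at most

$$4KT\cdot2\sqrt T\,\Big(\frac{\delta}{2KT}\Big)^2\le\delta .$$

In a clean run, every prefix satisfies

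$$|S-A|\le\sqrt\gamma\,(\sqrt S+\sqrt A)\le\min\big\{2\sqrt{\gamma T},\ 2\sqrt{\gamma S}+\gamma\big\}. \tag{3}$$

The rest of the argument is deterministic.

**Lemma A.2.** *If all prefixes of a counter's sequence satisfy (3), then for every $t\le T$,*

$$\check\mu^t\le\mu\le\hat\mu^t\qquad\text{and}\qquad\hat\mu^t-\check\mu^t\le5\sqrt{\gamma/n^t}.$$

**Proof.** Write $n=n^t$. The prefix before slot $t$ has $S=n\bar\mu^t$ and $A=(n-1)\mu$. By (3) and $\mu\le1\le\gamma$,

$$n|\bar\mu^t-\mu|\le|S-A|+\mu\le2\sqrt{\gamma S}+2\gamma=2nR(\bar\mu^t,n).$$

This proves the first claim. With $v=\sqrt{\gamma/n}$, the width is at most $\min\{1,4v+4v^2\}$, which is at most $5v$ both for $v\le1/4$ and for $v>1/4$. □

**Proof of the theorem.** Fix a clean run and put $B=\sqrt{\gamma T}$. Note that $\sum_{n=1}^T5\sqrt{\gamma/n}\le10B$. By Lemma A.2, $x^*\cdot\hat\beta^t\ge x^*\cdot\beta\ge h$, so $x^*$ is feasible in every slot. Therefore

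$$f_t(x^t)\le f_t(x^*)\le f(x^*)\qquad\text{and}\qquad x^t\cdot\hat\beta^t\ge h. \tag{4}$$

*Regret.* Over the slots in which a counter receives a sample, $n^t$ takes the values $1,2,\dots$ in turn. By (3) and Lemma A.2,

$$\sum_to^t(z^t-\check\mu^t)=\sum_to^t(z^t-\mu)+\sum_to^t(\mu-\check\mu^t)\le2B+10B .$$

Sum this over the $2K$ delay counters. Then apply (3) to $f_t(y^t)/K$, and finally use (4):

$$
\begin{aligned}
\sum_t\big(y^t\cdot m^t+(\mathbf 1-y^t)\cdot c^t\big)
&\le\sum_tf_t(y^t)+24KB\\
&\le\sum_tf_t(x^t)+26KB\ \le\ Tf(x^*)+26KB .
\end{aligned}
$$

*Violation.* Every rate counter has $n^t=t$, and $\sum_ix_i^t\le L$. Applying (4), Lemma A.2 and (3) in turn gives

$$hT\le\sum_tx^t\cdot\hat\beta^t\le\sum_tx^t\cdot\beta+10LB\le\sum_ty^t\cdot\beta^t+12LB .$$

Both bounds are proved. □

## Appendix B. Proof of Theorem 4.1

Let $\Delta=\sqrt{\gamma/T}\le1/10$ and $h=1$. Take deterministic feedback with $\beta_i=1$ for all $i$, and

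$$(m_i,c_i)=(1,1-\Delta)\ \text{ for } i\le L,\qquad (m_i,c_i)=(0,0)\ \text{ for } i>L.$$

Caching only service $K$ is optimal, so $\mathrm{Reg}(T)=\Delta\sum_{i\le L}\sum_ty_i^t$. It suffices to show that each $i\le L$ is cached in at least $T/100$ slots.

Every counter has $S=A$, so Lemma A.2 applies. In particular, $\hat\beta^t=\mathbf 1$, and the set $P_t=\{i:\check m_i^t<\check c_i^t\}$ is contained in $\{1,\dots,L\}$. Caching exactly $P_t$, or only service $K$ when $P_t$ is empty, is feasible and minimizes $f_t$ over all of $[0,1]^K$. Thus $x^t$ also minimizes $f_t$ over $[0,1]^K$. It follows that $x_i^t=1$, and almost surely $y_i^t=1$, for every $i\in P_t$.

Suppose some $i\le L$ is cached in fewer than $T/100$ slots, and let $t$ be the last slot in which it is not cached. Its cloud counter then has $n^t>0.99T$, so Lemma A.2 gives

$$\check c_i^t\ge1-\Delta-5\Delta/\sqrt{0.99}\ge1-7\Delta>0 .$$

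Its MEC counter has $n=n^t<T/100+1\le T/50$ and $\bar m_i^t=(n-1)/n$. Hence

$$R(\bar m_i^t,n)=\frac{\sqrt{\gamma(n-1)}+\gamma}{n}\ge\sqrt{\gamma/n}\ge7\Delta .$$

Therefore $\check m_i^t\le\max\{0,1-14\Delta\}<\check c_i^t$. So $i\in P_t$, and $i$ is cached in slot $t$, a contradiction. □
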